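# Relaxed inertial methods for equilibrium problems in pinched negative curvature, and the critical inertia of symmetric Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed inertial extragradient algorithm of Hieu, Duong and Thai for pseudomonotone equilibrium problems with a Lipschitz-type bifunction. We extend their convergence theorem from Hilbert spaces to finite-dimensional Hadamard manifolds of pinched negative curvature, with no summability or monotonicity condition on the inertial parameters. In real hyperbolic space their whole parameter range remains valid. We then determine how much inertia a sufficiently small relaxation parameter can guarantee to be safe, when stepsizes and relaxation parameters may vary in compact positive intervals. On symmetric Hadamard manifolds the threshold is $1$ in the flat case, $1/\sqrt2$ in the negatively curved case, and $0$ in all other cases. It is also $1/\sqrt2$ on every Hadamard manifold with curvature in $[-1,-1/2]$. The convergence theorem also covers a stepsize rule that does not use the Lipschitz-type constants.

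**Keywords.** Equilibrium problem; Extragradient method; Inertial method; Hadamard manifold; Symmetric space.

## 1. Introduction

The equilibrium problem [1] is a common model for convex minimization, saddle point problems and variational inequalities. The extragradient method [2, 3] solves it by means of two strongly convex programs per iteration. Following Alvarez and Attouch [4], such methods are often combined with inertia, so that each iteration starts at $w_n=x_n+\theta_n(x_n-x_{n-1})$. In Hilbert spaces, any constant inertia below $1$ can be compensated by enough under-relaxation; see [5, 6, 7].

Hieu, Duong and Thai [8, Theorem 3.1] proved weak convergence of a relaxed inertial extragradient method for pseudomonotone problems in a Hilbert space. They assume that $\{\theta_n\}$ is non-decreasing and that $\sup\theta_n<\varepsilon/(2\varepsilon+1)$, where $\varepsilon\ge1$ depends on the other parameters. Their stepsizes and relaxation parameters vary freely in compact intervals.

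On Hadamard manifolds, equilibrium problems were studied in [9], extragradient methods in [10, 11], and an inertial variant in [12]. An inertial Mann method for one nonexpansive mapping is treated in [13]. The closest recent work is that of Després and Pischke [14], on a relaxed inertial proximal method for strongly quasiconvex bifunctions. It assumes $\sum\theta_nd^2(x_n,x_{n-1})<\infty$, which is a condition on the generated sequence.

The difficulty in curved spaces lies in the extrapolation step. The Hilbert space proofs use the identity
$$d^2(w_n,p)=(1+\theta_n)d^2(x_n,p)-\theta_nd^2(x_{n-1},p)+\theta_n(1+\theta_n)d^2(x_n,x_{n-1}).$$
Its "$\le$" part is quoted for Hadamard manifolds in [14, Lemma 2.2]. However, the CAT(0) inequality at $x_n\in[x_{n-1},w_n]$ gives "$\ge$", and this is strict for nondegenerate configurations in negative curvature. A different argument is therefore needed.

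In this paper, we prove convergence of the algorithm of [8] on Hadamard manifolds with curvature in $[-1,-\chi^2]$, $\chi>0$, under explicit bounds on the parameters. The bifunction may be nonsmooth and the feasible set may be unbounded. Our theorem contains [8, Theorem 3.1], and it shows that the hypotheses of that theorem also suffice in real hyperbolic space. It allows any inertia below $1/\sqrt2$, with small relaxation parameters, if the manifold is symmetric or $\chi^2\ge1/2$.

We also show that $1/\sqrt2$ cannot be increased on any pinched manifold, and that no positive inertia is safe on a nonflat symmetric Hadamard manifold of rank at least two. These counterexamples have monotone bifunctions and constant inertia. Their stepsizes and relaxation parameters vary, as [8] permits.

Section 2 collects the geometric tools and a scalar inequality. Section 3 proves the convergence theorem, and Section 4 treats adaptive stepsizes. Section 5 gives the counterexamples and the resulting thresholds.

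## 2. Preliminaries

Throughout, $M$ is a real Hilbert space or a finite-dimensional Hadamard manifold, with distance $d$. On a manifold, weak convergence means ordinary convergence. We write $\log_x=\exp_x^{-1}$ and
$$[x,y]_t=\exp_x(t\log_xy),\qquad t\in\mathbb R.$$
In a Hilbert space, $\log_xy=y-x$ and $[x,y]_t=(1-t)x+ty$. We put $[t]_+=\max\{t,0\}$.

A Hadamard manifold is called *$\chi$-pinched*, $0<\chi\le1$, if its dimension is at least two and its sectional curvatures lie in $[-1,-\chi^2]$. The bound $-1$ is only a normalization, since rescaling the metric is absorbed by the stepsizes and the Lipschitz-type constants. For a $\chi$-pinched manifold, set
$$\sigma=1\ \text{ if $M$ is a symmetric space},\qquad \sigma=\chi\ \text{ otherwise}.$$

Let $C\subset M$ be nonempty, closed and geodesically convex, and let $f:M\times C\to\mathbb R$. The problem is to find $p\in C$ such that
$$f(p,y)\ge0\quad\forall y\in C. \tag{EP}$$
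Its solution set is denoted by $EP(f,C)$. We use the assumptions of [8]:

(A1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$, for $x,y\in C$;

(A2) there are $c_1,c_2>0$ with $f(x,y)+f(y,z)\ge f(x,z)-c_1d^2(x,y)-c_2d^2(y,z)$ for $x\in M$ and $y,z\in C$;

(A3) $f(x,\cdot)$ is geodesically convex and lower semicontinuous for each $x\in M$;

(A4) $\limsup f(x_n,y)\le f(x,y)$ whenever $y\in C$ and $\{x_n\}\subset C$ converges weakly to $x$;

(A5) $EP(f,C)\ne\emptyset$.

For a convex lower semicontinuous $g:C\to\mathbb R$, let $\operatorname{prox}_{\lambda g}(w)$ be the unique minimizer of $\lambda g+\frac12d^2(w,\cdot)$ on $C$. This mapping is nonexpansive [15]. Its optimality condition and the CAT(0) law of cosines give the following standard fact.

**Lemma 2.1.** *If $z=\operatorname{prox}_{\lambda g}(w)$ and $v\in C$, then*
$$\lambda(g(v)-g(z))\ge\langle\log_zw,\log_zv\rangle\ge\tfrac12\big(d^2(z,w)+d^2(z,v)-d^2(w,v)\big).$$

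Given $p\in M$, define
$$h=\tfrac12d^2(\cdot,p)\ \text{ in a Hilbert space},\qquad h=\chi^{-1}\log\cosh\big(\chi d(\cdot,p)\big)\ \text{ on a $\chi$-pinched manifold}. \tag{2.1}$$
The second function is built from the usual modified distance of comparison geometry. We refer to [16] for the comparison theorems used below.

**Lemma 2.2.** *Let $M$ be $\chi$-pinched, let $\gamma$ be a unit speed geodesic, and put $k=h\circ\gamma$. Then $|k'|<1$ and*
$$\chi\le(\operatorname{artanh}k')'\le1. \tag{2.2}$$
*In particular, $0\le k''\le1$ and*
$$e^{k(\tau)-k(0)}\le\cosh\tau+k'(0)\sinh\tau\qquad\forall\tau\in\mathbb R. \tag{2.3}$$

*Proof.* Put $\varrho=d(\gamma,p)$. Away from $p$,
$$k'=\varrho'\tanh\chi\varrho,\qquad k''=\chi\varrho'^2\operatorname{sech}^2\chi\varrho+\varrho''\tanh\chi\varrho.$$
Hessian comparison gives
$$\chi\coth(\chi\varrho)(1-\varrho'^2)\le\varrho''\le\coth(\varrho)(1-\varrho'^2).$$
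Since $1-k'^2=\varrho'^2\operatorname{sech}^2\chi\varrho+1-\varrho'^2$, we obtain $\chi(1-k'^2)\le k''\le1-k'^2$. This extends to $p$ because $h$ is smooth, and it is (2.2). Integrating its upper bound twice gives (2.3). □

**Lemma 2.3.** *If $M$ is $\chi$-pinched and $0\le\tau\le\sigma$, then*
$$d([x,y]_{-\tau},[x,z]_{-\tau})\le\tau d(y,z)\qquad\forall x,y,z\in M.$$

*Proof.* If $M$ is symmetric, the geodesic symmetry at $x$ is an isometry. The left side then equals $d([x,y]_\tau,[x,z]_\tau)\le\tau d(y,z)$.

Otherwise, let $0<\tau\le\chi$, $u=\log_xy$ and $v=\log_xz$. Let $D_a(u,v)$ be the third side of the triangle in the plane of curvature $-a^2$ with sides $|u|,|v|$ and included angle $\angle(u,v)$. Hinge comparison, applied to the two curvature bounds, gives
$$d(\exp_x(-\tau u),\exp_x(-\tau v))\le D_1(\tau u,\tau v)=\tau D_\tau(u,v)\le\tau d(y,z).\qquad\square$$

The next inequality will replace the Hilbert space identity.

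**Lemma 2.4.** *Let $\frac13\le\theta<\frac12$ and $b=\frac{1-2\theta}{\theta(1-\theta)}$. Suppose that $s,W\ge0$, $s^2\le W^2+2bW$, $|\xi|\le1$, and*
$$X\le\cosh\theta s+\xi\sinh\theta s,\qquad Y\le\min\{\cosh s-\xi\sinh s,\ e^W\}.$$
*Then $e^{\theta W}X+\theta Y\le\theta+e^W$.*

*Proof.* The case $s=0$ is clear, so let $s,W>0$. Put $\xi_0=(\cosh s-e^W)/\sinh s<1$. For $\xi\le\xi_0$, the bounds on $X$ and $Y$ do not exceed their values at $\xi_0$. On $[\xi_0,1]$ both bounds are affine in $\xi$. It therefore suffices to treat $\xi=1$ and $\xi=\xi_0$, that is, to prove
$$e^{\theta(W+s)}+\theta e^{-s}\le\theta+e^W, \tag{2.4}$$
$$\cosh\theta s+\xi_0\sinh\theta s\le\theta e^{-\theta W}+(1-\theta)e^{(1-\theta)W}. \tag{2.5}$$

*Proof of (2.4).* Put $V=s+W$ and $c=(1+\theta)/2$. Then (2.4) is equivalent to
$$\theta V-W\le\log\frac{1-\theta e^{-V}}{1-\theta e^{-\theta V}}=\int_{\theta V}^V\frac{\theta\,dv}{e^v-\theta}.$$
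The integrand is convex, so the integral is at least $\theta(1-\theta)V/(e^{cV}-\theta)$. The hypothesis on $s$ means that $W\ge V^2/(2b+2V)$, whence
$$\theta V-W\le\theta(1-\theta)V\,\frac{2/(1-\theta)-V}{2+2V/b}.$$
It remains to show that
$$q(V):=(e^{cV}-\theta)\Big(\frac2{1-\theta}-V\Big)\le2+\frac{2V}b.$$
We have $q(0)=2$. With $t=\theta/(1-\theta)\in[\frac12,1)$,
$$q'(V)=e^{cV}(2t-cV)+\theta\le e^{2t-1}+\theta\le\frac1{2-2t}+\theta\le\frac{\theta}{1-2\theta}+\theta=\frac2b.$$
This proves (2.4).

*Proof of (2.5).* Put $\eta=1-2\theta\in(0,\frac13]$, so that $b=4\eta/(1-\eta^2)\le9\eta/2$. Let $F(\tau)=e^{u-b}$ with $u=\sqrt{b^2+\tau^2}$. Then $F(0)=1$, $F'(0)=0$ and
$$\frac{F''}F=1-b^2\frac{u-1}{u^3}\ge1-\frac{4b^2}{27}\ge1-\eta.$$
Using this and the convexity of $y\mapsto\cosh\sqrt y$, we get
$$e^W\ge F(s)\ge\cosh(s\sqrt{1-\eta})\ge\cosh s-\tfrac12\eta s\sinh s.$$
Thus $\xi_0\le\eta s/2$. Put $x=W/2$. The same convexity gives
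$$\cosh\theta s+\xi_0\sinh\theta s\le\cosh\sqrt{(\theta^2+\eta\theta)s^2}\le\cosh\sqrt{x^2+4\eta x-\eta^2x^2},$$
where we used $\theta^2+\eta\theta=\theta(1-\theta)$ and $s^2\le W^2+2bW$.

The function $y\mapsto\log\cosh\sqrt y$ is concave. With $T=\tanh x\le x$, the logarithm of the last expression is therefore at most
$$\log\cosh x+2\eta T-\tfrac12\eta^2xT\le\log\cosh x+\eta x+\eta T-\tfrac12\eta^2T^2\le\log\cosh x+\eta x+\log(1+\eta T).$$
Finally, $e^{\eta x}(\cosh x+\eta\sinh x)$ is the right side of (2.5). □

## 3. Relaxed Inertial Extragradient Method

We consider Algorithm 1 of [8], with lines replaced by geodesics.

**Algorithm 1.**

*Initialization.* Take $x_0,x_1\in M$ and sequences $\{\lambda_n\}$, $\{\alpha_n\}$, $\{\theta_n\}$.

*Step 1.* For $n\ge1$, compute $w_n=[x_n,x_{n-1}]_{-\theta_n}$ and $y_n=\operatorname{prox}_{\lambda_nf(w_n,\cdot)}(w_n)$.

*Step 2.* Compute $z_n=\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(w_n)$ and $x_{n+1}=[w_n,z_n]_{\alpha_n}$.

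The parameters are arbitrary sequences subject to

(B1) $0<\lambda_*\le\lambda_n\le\lambda^*<\min\{\frac1{2c_1},\frac1{2c_2}\}$;

(B2) $0<\alpha_*\le\alpha_n\le\alpha^*\le1$ and $0\le\theta_n\le\theta<1$.

Put
$$\mu=2\lambda^*\max\{c_1,c_2\},\qquad\kappa=\frac{1-\mu}2,\qquad\varepsilon=\frac{1+\kappa-\alpha^*}{\alpha^*}.$$
This is the number $\varepsilon$ of [8]. On a pinched manifold, put also
$$\Gamma(\theta)=2\theta\min\{\theta,\sigma\}+2[\theta-\sigma]_+.$$
Our last condition is

(B3) one of the following holds:

- (a) $M$ is a Hilbert space and $\theta(1+\theta)<\varepsilon(1-\theta)^2$;
- (b) $M$ is $\chi$-pinched, $\chi\varepsilon\ge1$ and $\theta<\dfrac{\chi\varepsilon}{2\chi\varepsilon+1}$;
- (c) $M$ is $\chi$-pinched and $\Gamma(\theta)+\dfrac{11}{\sqrt{\chi\varepsilon}}<1$.

**Remark 3.1.** The conditions of [8] are $\varepsilon\ge1$, $\theta<\varepsilon/(2\varepsilon+1)$, and monotonicity of $\{\theta_n\}$. In real hyperbolic space, the first two are exactly (b). In a Hilbert space they imply (a), because they give
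$$\frac{\theta(1+\theta)}{(1-\theta)^2}<\frac{\varepsilon(3\varepsilon+1)}{(\varepsilon+1)^2}\le\varepsilon.$$
The inequality in (a) is the known bound for constant parameters [5, 6, 7]; our contribution is (b) and (c). Note that $\Gamma(\theta)\ge2\theta^2$, with equality for $\theta\le\sigma$. Thus (c) implies $\theta<1/\sqrt2$ and $\chi\varepsilon>121$.

In the lemmas of this section we assume (A1)–(A5) and (B1)–(B3). Fix $p\in EP(f,C)$, let $h$ be given by (2.1), and set
$$s_n=d(x_n,x_{n-1}),\qquad l_n=d(w_n,z_n),\qquad e_n=\alpha_nl_n,\qquad\pi_n=h(w_n)-h(x_{n+1}).$$
With $A_n=d^2(w_n,y_n)+d^2(y_n,z_n)$, conditions (A2) and (B1) give
$$\lambda_n\big(f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n)\big)\le\tfrac\mu2A_n. \tag{3.1}$$
In case (a), let $\psi(t)=\varepsilon t^2/2$. In cases (b) and (c), let
$$\nu=\frac1{\chi\varepsilon},\qquad\psi(t)=\sqrt{\nu^2+t^2}-\nu.$$

**Lemma 3.1.** *For all $v\in C$,*
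$$\lambda_nf(y_n,v)\ge\langle\log_{z_n}w_n,\log_{z_n}v\rangle+\kappa A_n-\tfrac12l_n^2. \tag{3.2}$$
*Moreover, $\pi_n\ge\psi(e_n)$. In case (c), we also have*
$$h([x_{n+1},w_n]_{-\tau})-h(x_{n+1})\le-\tau(\pi_n-2\nu),\qquad0\le\tau\le1. \tag{3.3}$$

*Proof.* Lemma 2.1 for $y_n$ gives $\lambda_n(f(w_n,z_n)-f(w_n,y_n))\ge\frac12(A_n-l_n^2)$. By (3.1), $\lambda_nf(y_n,z_n)\ge\kappa A_n-\frac12l_n^2$. Lemma 2.1 for $z_n$ now yields (3.2).

The other claims are clear if $l_n=0$. Otherwise let $\gamma:[0,l_n]\to M$ be the unit speed geodesic from $w_n$ to $z_n$, and put $k=h\circ\gamma$. Since $f(y_n,p)\le0$ and $A_n\ge l_n^2/2$, inequality (3.2) gives
$$j:=\frac{d}{d\tau}\Big|_{\tau=l_n}\tfrac12d^2(\gamma(\tau),p)=\frac{\langle\log_{z_n}w_n,\log_{z_n}p\rangle}{l_n}\le\frac{1-\kappa}2l_n.$$
Also $(1+\kappa)l_n\ge(1+\varepsilon)e_n$. In case (a), it follows that $k'(\tau)\le\tau-(1+\varepsilon)e_n/2$. Integration over $[0,e_n]$ gives $\pi_n\ge\varepsilon e_n^2/2$.

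In the pinched cases, we claim that $k'(l_n)\le\tanh(\chi(1-\kappa)l_n/2)$. This is clear if $j\le0$. If $j>0$, then $j\le\varrho:=d(z_n,p)$, so $k'(l_n)=j\tanh(\chi\varrho)/\varrho\le\tanh\chi j$, and the claim follows. By (2.2),
$$k'(\tau)\le-\tanh\Big(\chi\Big(\frac{1+\varepsilon}2e_n-\tau\Big)\Big),\qquad0\le\tau\le l_n. \tag{3.4}$$
The mean of a concave function over an interval does not increase when the interval is enlarged about its midpoint. As $\varepsilon\ge1$,
$$\pi_n\ge\int_{(\varepsilon-1)e_n/2}^{(\varepsilon+1)e_n/2}\tanh\chi v\,dv\ge\frac1\varepsilon\int_0^{\varepsilon e_n}\tanh\chi v\,dv=\int_0^{e_n}\tanh\frac v\nu\,dv\ge\psi(e_n).$$
The last step uses $\tanh x\ge x/\sqrt{1+x^2}$.

In case (c) we have $\varepsilon>121$, and so $2e_n\le l_n$. By (3.4), $k'\le-\tanh(e_n/(4\nu))$ on $[0,2e_n]$. Since $x(1-\tanh x)\le\frac12$ for $x\ge0$, the left side of (3.3) is at most $-\tau(e_n-2\nu)$. Finally, $\pi_n\le e_n$ because $h$ is $1$-Lipschitz. □

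We record the past decreases of $h$ in a sequence that is damped by the inertial parameters. First choose $\bar\theta\in(\theta,1)$ as follows:

- in case (a), $\bar\theta(1+\bar\theta)=\varepsilon(1-\bar\theta)^2$;
- in case (b), $\bar\theta=\chi\varepsilon/(2\chi\varepsilon+1)$;
- in case (c), $\bar\theta=3/4$.

Put $\omega(s)=\psi((1-\bar\theta)s)/(1-\bar\theta)$ and define
$$W_1=\max\{\omega(s_1),h(x_0)-h(x_1)\},\qquad W_{n+1}=\theta_nW_n+\pi_n,$$
$$H_n=h(x_n)+W_n,\qquad Z_n=H_n-h(x_{n-1}).$$

**Lemma 3.2.** *For all $n\ge1$, we have $W_n\ge\omega(s_n)$, $Z_n\ge0$, and*
$$H_{n+1}-H_n=Z_{n+1}-W_n, \tag{3.5}$$
$$Z_{n+1}=h(w_n)-h(x_n)+\theta_nW_n=\theta_nZ_n+r_n, \tag{3.6}$$
*where $0\le r_n\le\frac12\theta(1+\theta)s_n^2$.*

*Proof.* The function $\omega$ is convex and increasing, with $\omega(0)=0$. Since $s_{n+1}\le\theta_ns_n+e_n$ and $\theta_n+(1-\bar\theta)\le1$,
$$\omega(s_{n+1})\le\theta_n\omega(s_n)+(1-\bar\theta)\,\omega\Big(\frac{e_n}{1-\bar\theta}\Big)\le\theta_n\omega(s_n)+\pi_n.$$
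Induction gives $W_n\ge\omega(s_n)$.

The identities follow from the definitions, with
$$r_n=h(w_n)-(1+\theta_n)h(x_n)+\theta_nh(x_{n-1}).$$
The second derivative of $h$ along unit speed geodesics lies in $[0,1]$, which gives the bounds on $r_n$. Since $Z_1\ge0$, (3.6) shows that every $Z_n$ is nonnegative. □

**Lemma 3.3.** $\sum_{n\ge1}W_n<\infty$.

*Proof. Case (a).* Here $r_n\le(1-\bar\theta)\omega(s_n)\le(1-\bar\theta)W_n$. Put $E_n=H_n+\theta Z_n/(1-\theta)\ge0$. By Lemma 3.2,
$$E_{n+1}-E_n=\frac{Z_{n+1}-\theta Z_n}{1-\theta}-W_n\le-\frac{\bar\theta-\theta}{1-\theta}W_n.$$
Summation proves the claim.

*Case (b).* Now $\bar\theta\in[\frac13,\frac12)$, and $W_n\ge\omega(s_n)$ reads
$$s_n^2\le W_n^2+2bW_n,\qquad b=\frac\nu{1-\bar\theta}=\frac{1-2\bar\theta}{\bar\theta(1-\bar\theta)}.$$
Take a unit speed geodesic $\gamma$ with $\gamma(0)=x_n$ and $\gamma(-s_n)=x_{n-1}$. Put $k=h\circ\gamma-h(x_n)$ and
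$$G(t)=\exp\big(tW_n+k(ts_n)\big),\qquad Y=e^{k(-s_n)}=e^{W_n-Z_n}\le e^{W_n}.$$
The function $G$ is convex and $G(0)=1$. By convexity of $k$, we have $G(t)\ge e^{tZ_n}\ge1$ for $t\ge0$. Hence $G$ is non-decreasing on $[0,\infty)$. Also $G(\theta_n)=e^{Z_{n+1}}$.

By (2.3) and Lemma 2.4, $G(\bar\theta)+\bar\theta(Y-1)\le e^{W_n}$. Monotonicity and convexity of $G$ then give
$$e^{Z_{n+1}}+\theta(Y-1)\le G(\theta)+\theta(Y-1)\le1+\frac\theta{\bar\theta}(e^{W_n}-1).$$
Put $E_n=e^{H_n}-\theta e^{h(x_{n-1})}$. It is nonnegative because $Z_n\ge0$. Since $h\ge0$,
$$E_{n+1}-E_n=e^{h(x_n)}\big(e^{Z_{n+1}}+\theta(Y-1)-e^{W_n}\big)\le-\Big(1-\frac\theta{\bar\theta}\Big)W_n.$$
Summation again proves the claim.

*Case (c).* Here $s_n^2\le W_n^2+8\nu W_n$, and in particular $s_n\le W_n+4\nu$. Put $\tau_n=\min\{\theta_{n+1},\sigma\}$. Passing through the point $[x_{n+1},x_n]_{-\tau_n}$ and using Lemma 2.3, we obtain
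$$d\big(w_{n+1},[x_{n+1},w_n]_{-\tau_n}\big)\le(\theta_{n+1}-\tau_n)s_{n+1}+\tau_n\theta_ns_n.$$
As $h$ is $1$-Lipschitz, (3.3) and (3.6) yield
$$Z_{n+2}\le\tau_n(\theta_ns_n-\pi_n+2\nu+W_{n+1})+(\theta_{n+1}-\tau_n)(s_{n+1}+W_{n+1})\le B_n+4\nu,$$
where we used $\theta<3/4$ and set
$$B_n=2\tau_n\theta_nW_n+2(\theta_{n+1}-\tau_n)W_{n+1}.$$

It remains to replace the additive error $4\nu$ by a relative one. Let $D_n=[Z_{n+2}-B_n]_+\le4\nu$. From $W_{n+1}\ge\theta_nW_n$ we get
$$2\theta_{n+1}\theta_nW_n\le B_n\le2\theta_{n+1}W_{n+1}.$$
Hence $\theta_{n+1}B_{n-1}\le B_n$ for $n\ge2$, and (3.6) gives $D_n\le\theta D_{n-1}+s_{n+1}^2$. Combining the two bounds on $D_n$,
$$D_n\le\theta D_{n-1}+\min\{4\nu,\,W_{n+1}^2+8\nu W_{n+1}\}\le\theta D_{n-1}+3\sqrt\nu\,W_{n+1}.$$
Here we used $\min\{4\nu,W^2\}\le2\sqrt\nu\,W$ and $8\nu\le\sqrt\nu$.

Put $S_N=\sum_{n=1}^{N+1}W_n$. Since $\theta<1/\sqrt2$,
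$$\sum_{n=1}^ND_n\le4D_1+11\sqrt\nu\,S_N,\qquad\sum_{n=1}^NB_n\le\Gamma(\theta)S_N.$$
Summing (3.5), we conclude that
$$0\le H_{N+2}\le H_1+Z_2+4D_1-\big(1-\Gamma(\theta)-11\sqrt\nu\big)S_N.$$
By (c), $\{S_N\}$ is bounded. □

**Lemma 3.4.** *The sequence $\{d(x_n,p)\}$ converges. The distances from $x_n$ to $w_n$, $y_n$ and $z_n$ tend to zero, and every weak cluster point of $\{x_n\}$ lies in $EP(f,C)$.*

*Proof.* Lemmas 3.2 and 3.3 give $\sum\omega(s_n)<\infty$, hence $\sum s_n^2<\infty$. By (3.6), $\sum Z_n<\infty$. By (3.5), $\{H_n\}$ converges. So do $h(x_n)=H_n-W_n$ and $d(x_n,p)$.

Next, $d(x_n,w_n)\le s_n\to0$ and $l_n\le(s_n+s_{n+1})/\alpha_*\to0$. In particular, $\{z_n\}$ is bounded. Taking $v=p$ in (3.2) gives
$$\kappa A_n\le\tfrac12l_n^2+l_nd(z_n,p)\to0.$$
Thus $d(x_n,y_n)\to0$. For every $v\in C$, (3.2) and $\lambda_n\ge\lambda_*$ give $\liminf f(y_n,v)\ge0$. A weak cluster point of $\{x_n\}$ is also one of $\{y_n\}\subset C$. It lies in $C$, and it solves (EP) by (A4). □

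We arrive at the main convergence result.

**Theorem 3.1.** *Let $M$ be a real Hilbert space or a $\chi$-pinched Hadamard manifold. Under* (A1)–(A5) *and* (B1)–(B3)*, for all $x_0,x_1\in M$, the sequences $\{x_n\}$, $\{w_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm 1 converge to the same solution of* (EP)*. The convergence is weak in a Hilbert space, and in the metric on a manifold.*

*Proof.* Lemma 3.4 holds for every $p\in EP(f,C)$. In a Hilbert space, convergence of all these distances and the statement on cluster points are the two hypotheses of Opial's lemma [17, Lemma 2.39]. On a manifold, the bounded sequence $\{x_n\}$ has a cluster point $p\in EP(f,C)$, and the convergent sequence $d(x_n,p)$ must tend to zero. By Lemma 3.4, the other three sequences have the same limit. □

## 4. Modified Relaxed Inertial Extragradient Method

When $c_1$ and $c_2$ are unknown, one can use the stepsize rule of [8, Algorithm 2].

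**Algorithm 2.** Take $\lambda_1>0$ and $\mu\in(0,1)$. After Steps 1 and 2 of Algorithm 1, compute
$$\Delta_n=f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n).$$
Set $\lambda_{n+1}=\min\{\lambda_n,\mu A_n/(2\Delta_n)\}$ if $\Delta_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.

**Theorem 4.1.** *Assume* (A1)–(A5)*,* (B2) *and* (B3)*, with $\varepsilon=(3-\mu-2\alpha^*)/(2\alpha^*)$. Then the conclusion of Theorem 3.1 holds for Algorithm 2.*

*Proof.* By (A2), the non-increasing sequence $\{\lambda_n\}$ is bounded below by $\min\{\lambda_1,\mu/(2\max\{c_1,c_2\})\}$. Hence $\lambda_n/\lambda_{n+1}\to1$. Since $\lambda_{n+1}\Delta_n\le\mu A_n/2$, inequality (3.1) holds for all large $n$ with any fixed $\mu'\in(\mu,1)$ in place of $\mu$. Section 3 uses (B1) only through (3.1) and the positive lower bound on $\lambda_n$. So it applies to a tail of the sequence whenever (B3) survives a small decrease of $\varepsilon$.

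The only exception is case (b) with $\chi\varepsilon=1$, where $\theta<1/3$. Let $\varepsilon'<\varepsilon$ correspond to $\mu'$, and put $a=\varepsilon'/\varepsilon$. Choose $\mu'$ so close to $\mu$ that $2\theta<a(1-\theta)$. Write $L=\log\cosh$. Integrating (3.4), with $\varepsilon'$, gives $\pi_n\ge I(\varepsilon')$, where
$$I(t)=\int_{(t-1)e_n/2}^{(t+1)e_n/2}\tanh\chi v\,dv.$$
Since $|t-1|\le t+1$, differentiation shows that $I$ is concave on $[0,\infty)$. Also $I(0)=0$. As in Lemma 3.1, it follows that $\pi_n\ge aI(\varepsilon)\ge aL(e_n)$. Thus Lemma 3.2 holds with $\psi=aL$ and $\bar\theta=1/3$, and $W_n\ge\frac32aL(2s_n/3)$.

Let $k$ be as in case (b) of Lemma 3.3. Put $u=s_n/3$, $X=e^{k(u)}$, $Y=e^{k(-3u)}$ and $J=1+\frac43\sinh^2u$. Eliminating $k'(0)$ from (2.3) gives $3JX+Y\le4\cosh u\cosh2u$. Two applications of the arithmetic–geometric mean inequality yield
$$J^3X^3Y\le\cosh^4u\cosh^42u\le J^3\cosh^32u,$$
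the second because $2\cosh^2u+\cosh2u=3J$. By convexity of $k$,
$$r_n\le\theta_n\log(X^3Y)\le3\theta L(2s_n/3)\le\frac{2\theta}aW_n.$$
Since $2\theta/a<1-\theta$, the argument of case (a) of Lemma 3.3 gives $\sum W_n<\infty$. The rest of Section 3 is unchanged. □

## 5. Examples and the Critical Inertia

Call $\theta\in(0,1)$ *admissible* for $M$ if there is $\alpha^*\in(0,1]$ such that Algorithm 1 converges weakly for all problems satisfying (A1)–(A5), all starting points, and all parameters satisfying (B1) and (B2). The *critical inertia* $\theta_c(M)$ is the supremum of the admissible values, with $\sup\emptyset=0$.

For the counterexamples, let $M$ be a manifold, and fix $\theta_n\equiv\theta\in(0,1)$ and $\alpha^*\in(0,1]$. A *move* is a finite list of pairs $(\lambda_n,\alpha_n)\in(0,\infty)\times(0,\alpha^*]$. To apply it to $x$, start from $x_0=x_1=x$, perform the listed steps, and continue with $\alpha_n=0$ and the last stepsize. The iterates then follow one geodesic with geometrically decreasing steps. Their limit is the *result* of the move.

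A one-step move with $\alpha_1\le1-\theta$ is called a *slide*. Its result is $[x,z_1]_\beta$, where $\beta=\alpha_1/(1-\theta)$.

**Lemma 5.1.** *Suppose that $z_n$ depends continuously on $w_n$ for each fixed stepsize. Let $Q\subset M$ be nonempty and compact. Suppose that each $x\in Q$ is carried into $\operatorname{int}Q$ by finitely many moves, the very first step having length greater than $1$. Then Algorithm 1 has a divergent trajectory for which $(\lambda_n,\alpha_n)$ takes finitely many values, $0<\alpha_n\le\alpha^*$, and every $\lambda_n$ is a stepsize of one of these moves.*

*Proof.* Allow the first move to start from an arbitrary pair $(x',x)$. The final result is continuous in this pair. By compactness, there is $\eta>0$ such that the hypothesis holds for all pairs in
$$S=\{(x',x):x\in Q,\ d(x',x)\le\eta\}.$$
Let $U\subset S$ be the open set defined by $x\in\operatorname{int}Q$ and $d(x',x)<\eta$.

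Fix a pair in $S$. Truncate the infinite tails of its moves sufficiently late, beginning with the last move and working backwards. By continuity, we get a finite list of steps that takes the pair into $U$. This property, and the bound on the first step, persist when each zero $\alpha_n$ is replaced by a small positive number. The resulting list works on a neighbourhood of the pair.

Finitely many such neighbourhoods cover $S$. Concatenating the corresponding lists gives a trajectory with $d(x_{n+1},x_n)>1$ infinitely often. □

**Example 5.1.** *Let $M$ be any $\chi$-pinched manifold and let $\theta>1/\sqrt2$. For every $\alpha^*$, Algorithm 1 diverges on some convex minimization problem, with* (A1)–(A5)*,* (B1) *and* (B2) *satisfied.*

*Proof.* Fix $p\in M$ and put $\varrho=d(\cdot,p)$. Let $R$ be large and $D=(R+1)/\alpha^*$. The positive constants $a_i$ and the implied constants below do not depend on $R$.

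*Step 1: a perturbation.* We construct a smooth function $B$, supported in the shell $\{D<\varrho<D+1\}$, with $|\nabla B|\le\frac12$ and $\|\operatorname{Hess}B\|\le\chi$, such that:

(∗) every ray from $p$ contains a point at which the component of $\nabla B$ orthogonal to the ray has length at least $a_0$.

Take a maximal $\eta$-separated set $\{q_i\}$ in the sphere $\Sigma=\{\varrho=D+\frac12\}$. By volume comparison, for $\eta\le1$ a closed ball of radius $20\eta$ contains at most $N$ of these points, where $N$ depends only on $\dim M$. Fix $\eta=1/(200(N+1))$. Give the points colours $j(i)\in\{1,\dots,N\}$ so that points of equal colour are more than $20\eta$ apart. Move $q_i$ outwards along its ray by $20j(i)\eta$, to a point $q_i'$.

Such a radial displacement of $\Sigma$ has length at most $1/10$. It does not decrease distances. By Jacobi field comparison, it multiplies distances not exceeding $3\eta$ by at most $4/3$. In particular, the points $q_i'$ are at least $20\eta$ apart.

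Given $v\in\Sigma$, the connected sphere $\Sigma$ contains a point at distance $2\eta$ from $v$. Hence $\eta\le d(v,q_i)\le3\eta$ for some $i$. The point $w$ on the ray through $v$ with $\varrho(w)=\varrho(q_i')$ then satisfies $\eta\le d(w,q_i')\le4\eta$. On the segment $[w,q_i']$, the function $\varrho$ has equal end values and second derivative at most $2$. So the radial component of the unit tangent is at most $8\eta<\frac12$ in absolute value.

Take a smooth $\phi$ that is constant near $0$, vanishes on $[5,\infty)$, and has $\phi'=-1$ on $[1,4]$. A small multiple of $\sum_i\phi(d(\cdot,q_i')/\eta)$, with a factor independent of $R$, is the required $B$.

*Step 2: the problem.* Let
$$C=M,\qquad g=\varrho+[\varrho-D]_+^2+B,\qquad f(x,y)=g(y)-g(x).$$
In the shell, the Hessian of $\varrho+(\varrho-D)^2$ is at least $\chi$. Thus $g$ is convex. Moreover, $g\ge\varrho/2$ and $g(p)=0$, so $\operatorname{prox}_{\lambda g}(x)=p$ whenever $\lambda\ge2\varrho(x)$. Conditions (A1)–(A5) hold, with arbitrarily small $c_1,c_2$.

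*Step 3: a deflection.* Let $Q=\{D+R\le\varrho\le D+R+1\}$ and $x\in Q$. Choose $w\in[p,x]$ as in (∗), and put $s=d(x,w)/(1+\theta)$. Take $\lambda_1=2\varrho(x)$ and $\alpha_1=s/\varrho(x)\le\alpha^*$. The first step has length $s>1$, and $w_2=w$.

Near the shell, $\nabla g$ is bounded and Lipschitz, uniformly in $R$. Hence
$$\log_wz_2=-\lambda_2\nabla g(w)+O(\lambda_2^2).$$
Take a small $\lambda_2$ independent of $R$, and $\alpha_2=\alpha^*$. Let $l=d(w,x_3)$, and let $\varphi$ be the angle at $w$ between $x_3$ and $p$. By (∗), $l\le1$ and $l\sin\varphi\ge a_1$.

Put $F=d(\cdot,x_2)+\varrho$. Apply the comparison law of cosines for curvature $-\chi^2$ to the triangles $wx_3p$ and $wx_3x_2$. Since $w\in[p,x_2]$, and both $d(w,p)$ and $d(w,x_2)$ tend to infinity with $R$,
$$\chi\big(F(x_3)-F(w)\big)\ge\log\big(\cosh^2\chi l-\cos^2\varphi\,\sinh^2\chi l\big)-o(1)\ge\log(1+\chi^2a_1^2)-o(1).$$
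By convexity, $|\nabla F(x_3)|\ge a_2$ for large $R$.

Let $\gamma$ be the unit speed continuation of $[x_2,x_3]$, with $\gamma(0)=x_3$. Then
$$|\nabla F(x_3)|^2=2+2\langle\gamma'(0),\nabla\varrho\rangle.$$
Thus $(h\circ\gamma)'(0)$ is bounded away from $-1$. By (2.2) and $h=\varrho+O(1)$, we get $\varrho(\gamma(\tau))\ge D+\tau-O(1)$ for all $\tau\ge0$.

The result of this two-step move is $\gamma(\tau)$ with
$$\tau=\frac{\theta\,d(x_2,x_3)}{1-\theta}=\frac{\theta^2}{1-\theta^2}R+O(1).$$
Since $\theta^2>\frac12$, it satisfies $\varrho>D+R+1$ for large $R$. Finitely many slides towards $p$ bring it to the level $\varrho=D+R+\frac12$. Lemma 5.1 now applies. Only finitely many stepsizes occur, so (B1) holds for small $c_1,c_2$. □

**Example 5.2.** *Let $M=\mathbb H^2\times\mathbb R$. For every $\theta\in(0,1)$ and every $\alpha^*$, Algorithm 1 diverges on some monotone problem, with* (A1)–(A5)*,* (B1) *and* (B2) *satisfied.*

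*Proof. Step 1: the problem.* Use Fermi coordinates $(P,\rho)$ about a geodesic line $\ell=\{\rho=0\}$ in $\mathbb H^2$. The metric is $d\rho^2+\cosh^2\rho\,dP^2$. The functions $\log\cosh\rho\pm P$ are Busemann functions, hence convex. The function $u=\sinh\rho$ satisfies $u''=u$ along unit speed geodesics. The function $P$ is monotone along geodesics, since its level sets are geodesic lines.

Let $R$ be large; implied constants will not depend on $R$. Let $\Pi$ be a closed half-plane containing $(0,0)$ whose boundary crosses $\ell$ at $(R-1,0)$ at the angle $\pi/4$. Put
$$G=R^3\log\cosh\rho+d(\cdot,\Pi),\qquad C=\mathbb H^2\times[-R^3,R^3],$$
$$f((m,t),(m',t'))=\bar tP(m')-t'P(m)+G(m')-G(m),$$
where $\bar t$ is the point of $[-R^3,R^3]$ nearest to $t$.

The bifunction is continuous and convex in its second argument, and $f(x,x')+f(x',x)=0$ on $C$. The origin solves (EP). For $x',x''\in C$,
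$$f(x,x'')-f(x,x')-f(x',x'')=(\bar t-t')(P''-P')-(P-P')(t''-t')\le d(x,x')\,d(x',x'').$$
So (A1)–(A5) hold with $c_1=c_2=\frac12$. We shall only use stepsizes $\lambda\le\frac12$.

*Step 2: the proximal steps.* Write $\zeta=P+it\in\mathbb C$. We consider points $w$ with $|\zeta(w)|+|\rho(w)|=O(R)$. For these the constraint on $t$ is inactive, by the estimates below, and
$$t(y)=t(w)+\lambda P(w),\qquad t(z)=t(w)+\lambda P(y).$$
If $m$ is the hyperbolic component of $w$, those of $y$ and $z$ have the form $m'=\operatorname{prox}_{\lambda(tP+G)}(m)$, with $t=t(w)$ and $t=t(y)$ respectively.

If two $1$-strongly convex functions differ by an $L$-Lipschitz function, their minimizers are at most $L$ apart. Together with nonexpansiveness, this shows that $z$ is continuous in $w$. Comparison with the proximal mapping of $\lambda R^3\log\cosh\rho$ shows that

$$m'\text{ is within }O(\lambda R)\text{ of the perpendicular segment from }m\text{ to }\ell. \tag{5.1}$$

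If $m\in\ell$ and $d(\cdot,\Pi)$ is omitted from $G$, symmetry gives $m'=(P(m)-\lambda t,0)$. Consequently,
$$\zeta(z)=(1+i\lambda-\lambda^2)\zeta(w)+O(1)\qquad\text{if }|\rho(w)|\le1. \tag{5.2}$$
Finally, the optimality condition gives
$$\lambda R^3\tanh\rho(m')+\lambda\langle\xi,\nabla\rho\rangle=\langle\log_{m'}m,\nabla\rho\rangle \tag{5.3}$$
for a subgradient $\xi$ of $d(\cdot,\Pi)$ at $m'$. In particular, $\rho(z)=O(1/R)$ if $\lambda\ge1/R$.

*Step 3: two uses of slides.* A slide with $\lambda=1/R$ and a fixed $\beta$ changes $\zeta$ by $O(1)$, by (5.1). It replaces $|\rho|$ by at most $(1-\beta)|\rho|+O(1/R)$. Thus $O(\log R)$ such slides reach $\{|\rho|<1\}$ and change $\zeta$ by only $O(\log R)$.

Along a segment with both ends in $\{|\rho|\le1\}$, the function $\zeta$ is affine up to $O(1)$. This follows by comparing it with the segment that joins the projections of its ends to $\ell\times\mathbb R$. By (5.2), a slide with fixed $\lambda,\beta$ therefore multiplies $\zeta$ by $1+\beta(i\lambda-\lambda^2)$, up to an error $O(1)$. It also preserves $|\rho|<1$.

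Products of these factors approximate every complex number of modulus in $(0,1)$. Indeed, write the number as $e^{i\varphi-a}$ with $\varphi\ge2a>0$. Use $N$ factors with $\lambda=a/\varphi$ and $\beta=\varphi/(N\lambda)$, and let $N\to\infty$.

*Step 4: a move that increases $|\zeta|$.* Fix $\alpha=\frac14\min\{\alpha^*,1-\theta\}$. For a small $\lambda>0$, put
$$v=i\lambda-\lambda^2,\qquad q_0=\frac{1+i}{1+(1+\theta)\alpha v}.$$
For $q$ near $q_0$, define $\alpha(q)$ and $T(q)$ by
$$\operatorname{Re}\big[(1+(1+\theta)\alpha(q)v)q\big]=1,\qquad T(q)=1+i\operatorname{Im}\Big[\Big(1+\frac{\alpha(q)v}{1-\theta}\Big)q\Big].$$
Then $\alpha(q_0)=\alpha$ and
$$|q_0|^2=2+O(\lambda^2),\qquad|T(q_0)|^2=2+\frac{2\theta^2\alpha\lambda}{1-\theta}+O(\lambda^2).$$
We can therefore fix $\lambda$ and a closed disc $\Omega$ centred at $q_0$ on which $\operatorname{Re}(vq)\ne0$, $\alpha/2<\alpha(q)<2\alpha$ and $|T(q)|>|q_0|$. Let
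$$Q=\{x:\zeta(x)\in R\Omega,\ |\rho(x)|\le1\}.$$

Start at $x\in Q$, with $q=\zeta(x)/R$ and $\lambda_1=\lambda$. By (5.2) and the intermediate value theorem, there is $\alpha_1=\alpha(q)+O(1/R)$ for which $P(w_2)=R$. The first step has length of order $R$. In the hyperbolic factor, $x_2$ and $w_2$ lie on $[x,z_1]$, at distances of order $R$ from both ends. From $u''=u$ we get
$$|u(x_2)|+|u(w_2)|=O(e^{-cR})$$
for some $c>0$.

Take $\lambda_2=R^{-2}$ and $\alpha_2=\alpha$. By (5.1), $d(w_2,z_2)=O(1/R)$. Near $(R,0)$, the function $d(\cdot,\Pi)$ is smooth. Its $\rho$-derivative is bounded away from zero there, uniformly in $R$, because $\ell$ is not perpendicular to $\partial\Pi$.

We claim that $|\rho(z_2)|>R^{-4}$. Otherwise the second term on the left of (5.3) has exact order $R^{-2}$, while the first is $O(R^{-3})$. The right side is smooth and vanishes when both points lie on $\ell$, so it is $O(|\rho(w_2)|+|\rho(z_2)|)=O(R^{-4})$. This is impossible for large $R$.

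Using $u''=u$ on $[w_2,z_2]$, we conclude that $|u(x_3)|\ge\alpha R^{-4}/2>|u(x_2)|$. Now continue the hyperbolic component of $[x_2,x_3]$ by a length $\tau$. The function $|u|$ is convex along it and is increasing at $x_3$. Hence
$$|u(\tau)|\ge|u(x_3)|\cosh\tau,\qquad\Big|\frac{dP}{d\tau}\Big|\le\frac1{\cosh\rho}\le\min\Big\{1,\frac1{|u(\tau)|}\Big\}.$$
Thus $P$ changes by only $O(\log R)$ along the whole continuation. The coordinate $t$ continues linearly, and its total change during the move is
$$\frac{\alpha_1}{1-\theta}\big(t(z_1)-t(x)\big)+o(1).$$
The result of the move therefore satisfies $\zeta=RT(q)+O(\log R)$ and $\rho=O(R)$.

*Step 5: the return.* By Step 3, we can reach $\{|\rho|<1\}$ with $\zeta=RT(q)+O(\log R)$. Since $|T(q)|>|q_0|$, a finite product of the factors of Step 3 takes $T(q)$ into the open disc concentric with $\Omega$ and of half its radius. By compactness, finitely many products, chosen independently of $R$, suffice for all $q\in\Omega$. For large $R$, the corresponding slides end in $\operatorname{int}Q$. Lemma 5.1 completes the proof. □

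**Theorem 5.1.**

(i) *If $M$ is a Hilbert space, then $\theta_c(M)=1$.*

(ii) *If $M$ is $\chi$-pinched, then*
$$\min\Big\{\frac1{\sqrt2},\frac{1+2\sigma}{2+2\sigma}\Big\}\le\theta_c(M)\le\frac1{\sqrt2}.$$
*In particular, $\theta_c(M)=1/\sqrt2$ for every rank one symmetric space of noncompact type, and for every Hadamard manifold of dimension at least two with curvature in $[-1,-\frac12]$.*

(iii) *If $M$ is a nonflat symmetric Hadamard manifold of rank at least two, then $\theta_c(M)=0$.*

*Proof.* We have $\varepsilon\ge1/\alpha^*-1$ for every problem. Hence (B3)(a) holds for any $\theta<1$ once $\alpha^*$ is small, and Theorem 3.1 gives (i).

If $\theta$ is below the minimum in (ii), then $\Gamma(\theta)<1$, so (B3)(c) holds for small $\alpha^*$. The upper bound is Example 5.1. Rank one symmetric spaces of noncompact type are pinched after rescaling, and the minimum equals $1/\sqrt2$ when $\sigma\ge1/\sqrt2$. This proves (ii).

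In case (iii), after rescaling, $M$ contains a complete totally geodesic copy $N$ of $\mathbb H^2\times\mathbb R$. It is spanned by the hyperbolic plane associated with a root vector and by a direction of a maximal flat on which that root vanishes; see [18]. Place Example 5.2 in $N$, and extend $f$ in its first argument through the nonexpansive projection onto $N$. Conditions (A1)–(A5) are preserved, and trajectories that start in $N$ are unchanged. So no $\theta>0$ is admissible. □

## 6. Conclusions

The convergence theorem of [8] extends to pinched negative curvature under explicit conditions on the parameters alone. For the class of variable stepsizes and relaxation parameters used there, the critical inertia of a symmetric Hadamard manifold is $1$, $1/\sqrt2$ or $0$, according as the manifold is flat, negatively curved, or neither. The last class includes the positive definite matrices of order at least two with the affine-invariant metric.

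We have not determined the thresholds for constant stepsize and relaxation, which may be larger. The exact value of $\theta_c$ for nonsymmetric pinched manifolds with $\chi<1/\sqrt2$ also remains open.

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123-145.

[2] S.D. Flåm, A.S. Antipin, Equilibrium programming using proximal-like algorithms, Math. Program. 78 (1997), 29-41.

[3] T.D. Quoc, L.D. Muu, V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008), 749-776.

[4] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3-11.

[5] F. Iutzeler, J.M. Hendrickx, A generic online acceleration scheme for optimization algorithms via relaxation and inertia, arXiv:1603.05398.

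[6] H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, Math. Program. 184 (2020), 243-287.

[7] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791.

[8] D.V. Hieu, H.N. Duong, B.H. Thai, Convergence of relaxed inertial methods for equilibrium problems, J. Appl. Numer. Optim. 3 (2021), 215-229.

[9] V. Colao, G. López, G. Marino, V. Martín-Márquez, Equilibrium problems in Hadamard manifolds, J. Math. Anal. Appl. 388 (2012), 61-77.

[10] J.X. Cruz Neto, P.S.M. Santos, P.A. Soares, An extragradient method for equilibrium problems on Hadamard manifolds, Optim. Lett. 10 (2016), 1327-1336.

[11] J. Fan, B. Tan, S. Li, An explicit extragradient algorithm for equilibrium problems on Hadamard manifolds, arXiv:2005.10444.

[12] O.K. Oyewole, S. Reich, An inertial subgradient extragradient method for approximating solutions to equilibrium problems in Hadamard manifolds, Axioms 12 (2023), 256.

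[13] D.R. Sahu, S. Sharma, P. Gautam, Efficient Douglas-Rachford methods on Hadamard manifolds with applications to the Heron problems, arXiv:2509.23939.

[14] L.M. Després, N. Pischke, A relaxed-inertial proximal point algorithm for strongly quasiconvex equilibrium problems on Hadamard manifolds, arXiv:2607.19164.

[15] M. Bačák, Convex Analysis and Optimization in Hadamard Spaces, De Gruyter, Berlin, 2014.

[16] P. Petersen, Riemannian Geometry, 3rd ed., Springer, Cham, 2016.

[17] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[18] S. Helgason, Differential Geometry, Lie Groups, and Symmetric Spaces, Academic Press, New York, 1978.
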